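# Minimax Wall-Clock Complexity for Zeroth-Order Optimization with Tunable Oracle Fidelity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a smooth strongly convex function on $\mathbb R^d$ with condition number $\kappa$, when a function value with error at most $\delta$ costs $\delta^{-\gamma}$. For every $\gamma\ge1$ we determine the least total cost of reaching accuracy $\varepsilon$. Up to logarithmic factors, and for $d$ larger than a power of $\kappa$, it equals
$$d^{1+\gamma/2}\,\kappa^{\max\{1,\gamma/2\}}\,\varepsilon^{-\gamma}.$$
The lower bound covers all randomized methods and all adaptive choices of fidelity. Our upper bound holds in every dimension, and for every $\gamma>0$ it improves the earlier bounds polynomially in both $d$ and $\kappa$. For $\gamma>1$, we also prove that a power of $\kappa$ is lost by every method with the accelerated number of queries, and by every method that uses a single fidelity. For $\gamma<1$, our bounds match in $d$ and $\varepsilon$ but not in $\kappa$.

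## 1 Introduction

When an objective is computed by simulation, the user decides how accurately to evaluate it, and accurate evaluations take longer. Suvorikova et al. [1] model this by charging $c(\delta)=\delta^{-\gamma}$ for a value with error $\delta$, following the first-order model of Van Dessel and Glineur [2]. For adversarial errors they analyze an intermediate gradient method (IGM) with finite differences [1, Thm. 1 and Prop. 5]. By comparing upper bounds, they find that acceleration stops paying at $\gamma=1$. Their analysis does not say what the best method can achieve.

Vasin, Tyurin and Gasnikov [3, Thm. 3.2] have since obtained the accelerated rate with error floor $O(\Delta^2/\mu)$ under gradient errors of size $\Delta$. Inserting the finite-difference error $\Delta^2=4dL\delta$ gives the second row below. All rows charge each scalar query, which multiplies the bound displayed in [1] by $d$, as noted there.

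| Result | Total cost, up to logarithms | At $\gamma=2$ |
|---|---|---|
| IGM [1] | $d^{1+\gamma}\kappa^{\min\{(1+3\gamma)/2,\,1+\gamma\}}\varepsilon^{-\gamma}$ | $d^3\kappa^3\varepsilon^{-2}$ |
| [3] with finite differences | $d^{1+\gamma}\kappa^{1/2+\gamma}\varepsilon^{-\gamma}$ | $d^3\kappa^{5/2}\varepsilon^{-2}$ |
| Here, $\gamma<1$ (upper bound) | $d^{1+\gamma/2}\kappa^{(1+\gamma)/2}\varepsilon^{-\gamma}$ | |
| Here, $\gamma\ge1$ (both bounds) | $d^{1+\gamma/2}\kappa^{\max\{1,\gamma/2\}}\varepsilon^{-\gamma}$ | $d^2\kappa\,\varepsilon^{-2}$ |

For priced *gradient* oracles, Hu et al. [4] and Paing and Jacot [5] use multilevel estimators, which have a threshold at $\gamma=2$. The lower bound in [5] is the price of one accurate query. For value oracles, the largest tolerable fixed noise level is studied in [6, 7, 8], where random directions give a $d^{-1/2}$ scaling. Query lower bounds for exact values are proved in [9]. These results do not determine the cost of a method that mixes cheap and expensive values.

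**The contributions are the following.**

- **A faster method.** A family of randomized intermediate methods attains the last two rows of the table (Thm. 1).
- **A matching lower bound.** For $\gamma\ge1$, no method does better in high dimension, up to logarithms (Thm. 2). The merely convex case follows (Cor. 1).
- **The price of acceleration and of uniform fidelity.** For $\gamma>1$, either restriction forces the factor $\kappa^{(1+\gamma)/2}$. For $1<\gamma\le2$, we obtain the whole trade-off between queries and time (Cor. 2).
- **Stochastic noise.** For $1\le\gamma<2$, centered noise has the same complexity as adversarial noise (Cor. 3).

**Paper organization.** Sec. 2 defines the model and Sec. 3 builds the gradient estimator. Secs. 4 and 5 state the results for the two noise models. Sec. 6 lists what remains open. The appendices contain the proofs.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm. Constants in $O(\cdot)$ may depend on $\gamma$ only. A tilde hides powers of $\log d$, $\log\kappa$ and $\log(LR^2/\varepsilon)$.

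## 2 Wall-clock complexity

Let $\mathcal F(\mu,L,R)$ be the class of $L$-smooth, $\mu$-strongly convex functions on $\mathbb R^d$ with a minimizer of norm at most $R$. For $\mu>0$ put $\kappa=L/\mu$. A method knows these parameters. It chooses queries $(x_t,\delta_t)\in\mathbb R^d\times(0,\infty)$ adaptively, possibly at random, and eventually returns a point $\hat x$.

**Definition 1 (Adversarial noise).** The oracle answers $(x_t,\delta_t)$ by $f(x_t)+\xi_t$ with $|\xi_t|\le\delta_t$. The error may depend on $f$ and on the queries made so far. The oracle is *static* if $\xi_t=\xi(x_t,\delta_t)$ for a fixed function $\xi$.

The definition in [1] is the static one. The guarantee for IGM uses only the bound $|\xi_t|\le\delta_t$.

A method is *$\varepsilon$-accurate* if $\mathbb E f(\hat x)-f^*\le\varepsilon$ for all $f$ in the class and all oracles. Its wall-clock time and the minimax time are
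$$T_\gamma=\sup_{f,\ \text{oracle}}\mathbb E\sum_t\delta_t^{-\gamma},\qquad T^*_\gamma=\inf_{\varepsilon\text{-accurate methods}}T_\gamma .$$

## 3 From bounded errors to bias and variance

An optimizer tolerates more variance than bias, so we buy the two separately. We use the randomized telescoping of McLeish [10] and Rhee and Glynn [11], as do [4, 5]. Each coin is tossed only after the preceding answer arrives, which makes the estimate valid for all oracles in Def. 1.

**Definition 2 (Refined value).** Given $\sigma>0$ and $n\ge1$, let $J=\lceil\log_4n\rceil$. For $0\le j\le J$ put
$$\delta_j=2^{-j}\sigma/11,\qquad b_j=\min\{j+1,J+1-j\},\qquad p_j=\min\{1,4^{-j}b_j^4\}.$$
Then $1=p_0\ge p_1\ge\dots\ge p_J$. Query $(x,\delta_0)$. After receiving the answer $\hat f_j$ at level $j<J$, query $(x,\delta_{j+1})$ with probability $p_{j+1}/p_j$, and otherwise stop. Let $I_j$ indicate that level $j$ was queried, and set
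$$Y(x)=\hat f_0+\sum_{j=1}^J\frac{I_j}{p_j}(\hat f_j-\hat f_{j-1}).$$

**Lemma 1.** Conditionally on the past,
$$|\mathbb EY(x)-f(x)|\le\sigma/\sqrt n,\qquad \mathbb E(Y(x)-f(x))^2\le\sigma^2.$$
The expected number of queries is $O(1)$. The expected cost is $O(\sigma^{-\gamma}n^{\max\{0,\gamma/2-1\}})$, with an extra factor $\log^5(2n)$ if $\gamma=2$.

Let $F(x)$ be the average of $f$ over the ball of radius $h$ around $x$. It is $L$-smooth and $\mu$-strongly convex, and
$$f\le F\le f+Lh^2/2,\qquad\|\nabla F-\nabla f\|\le Lh.$$
Take $\sigma=Lh^2/\sqrt d$, draw $\zeta$ uniformly from the unit sphere, and form the symmetric two-point estimator (cf. [12])
$$g(y)=\frac d{2h}\big(Y(y+h\zeta)-Y(y-h\zeta)\big)\zeta.\tag{1}$$

**Lemma 2.** Conditionally on the past,
$$\|\mathbb Eg(y)-\nabla F(y)\|\le\frac{Lh}{\sqrt n},\qquad \mathbb E\|g(y)\|^2\le8d\|\nabla F(y)\|^2+34dL^2h^2 .$$

## 4 Adversarial noise

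### 4.1 Wall-clock complexity of a randomized intermediate method

The iteration has the same form as IGM. Its step sizes are scaled as in accelerated random search and accelerated SGD [13, 14]. The parameter $n\in[\sqrt\kappa,\kappa]$ ranges from full acceleration to none.

**Algorithm 1.** Set $x=0$, $\omega=1/(32dn)$, $\alpha=\omega/(n\mu)$ and $S=\lceil\log_2(LR^2/\varepsilon)\rceil$. For $\epsilon=2^S\varepsilon,2^{S-1}\varepsilon,\dots,\varepsilon$, run the following stage.

1. Set $z=x$, and choose $h$ by $Lh^2=n\epsilon/(24\kappa)$.
2. Repeat $\lceil192dn\rceil$ times, using one estimate $g=g(y)$ from (1) per repetition:
$$y=\frac{x+\omega z}{1+\omega},\qquad x\leftarrow y-\alpha g,\qquad z\leftarrow(1-\omega)z+\omega y-\frac{2\omega}\mu g .$$

Return the final $x$.

Define
$$\rho(\gamma)=\begin{cases}(1+\gamma)/2,&0<\gamma\le1,\\ 1,&1\le\gamma\le2,\\ \gamma/2,&\gamma\ge2.\end{cases}$$

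**Theorem 1 (Upper bound).** Let $d\ge1$, $\gamma>0$, $\mu>0$, $0<\varepsilon\le LR^2$ and $\sqrt\kappa\le n\le\kappa$. Algorithm 1 is $\varepsilon$-accurate and makes $O(dn\log(2LR^2/\varepsilon))$ queries in expectation. Its time is
$$T_\gamma=O\big(d^{1+\gamma/2}\varepsilon^{-\gamma}\kappa^\gamma n^{\max\{1-\gamma,\,-\gamma/2\}}\big).\tag{2}$$
Taking $n=\sqrt\kappa$ for $\gamma\le1$ and $n=\kappa$ otherwise gives $T_\gamma^*=O(d^{1+\gamma/2}\kappa^{\rho(\gamma)}\varepsilon^{-\gamma})$. At $\gamma=2$, both time bounds carry an extra factor $\log^5(2\kappa)$.

### 4.2 A lower bound for all methods

Let $D(\gamma)=\frac{2+2\gamma}{2-\gamma}$ for $\gamma<2$, and $D(\gamma)=\frac{3\gamma}2$ for $\gamma\ge2$.

**Theorem 2 (Lower bound).** There are absolute constants $\kappa_0,c_0>0$, and a constant $C_\gamma$ for each $\gamma>0$, with the following property. If $\kappa\ge\kappa_0$, $0<\varepsilon\le c_0\mu R^2$ and $d\ge\max\{C_\gamma,\kappa^{D(\gamma)}\}$, then
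$$T^*_\gamma\ge(\ln d)^{-C_\gamma}\,d^{1+\gamma/2}\,\kappa^{\min\{\gamma,\rho(\gamma)\}}\,\varepsilon^{-\gamma}.$$
For $\gamma<2$, this holds even if only static oracles are allowed.

**Corollary 1 (Minimax time).** For $\gamma\ge1$, under the assumptions of Thm. 2,
$$T^*_\gamma=\tilde\Theta\big(d^{1+\gamma/2}\kappa^{\max\{1,\gamma/2\}}\varepsilon^{-\gamma}\big).$$
The same holds for the convex class $\mathcal F(0,L,R)$, with $\kappa:=c_0LR^2/\varepsilon$ and the same conditions on $\kappa$ and $d$.

**Idea of the proof.** The hard function reveals its descent direction only inside a thin tube around a hidden subspace. This device comes from the bandit lower bound of Rajaraman and Han [15]. Tunable fidelity requires two further arguments.

For $\gamma<2$, we add to the objective a Gaussian field with a small Hessian and with fluctuations at many scales. Long finite differences are disturbed by the field, and short ones by the oracle. Lemma 5 quantifies this for every mixture of fidelities.

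For $\gamma\ge2$, the oracle predicts the answers to coarse queries from what it has already disclosed. Such queries then reveal almost nothing.

### 4.3 Acceleration and uniform fidelity

**Corollary 2.** Let $\gamma>1$, $\kappa\ge\kappa_0$ and $\varepsilon\le c_0\mu R^2$. Let $d\ge\kappa^{4\gamma}$ be sufficiently large in terms of $\gamma$. Consider any $\varepsilon$-accurate method.

(a) If it makes at most $dn$ queries in expectation, then $T_\gamma=\tilde\Omega(d^{1+\gamma/2}\varepsilon^{-\gamma}\kappa^\gamma n^{1-\gamma})$.

(b) If all its queries use one fidelity, fixed in advance, then $T_\gamma=\tilde\Omega(d^{1+\gamma/2}\varepsilon^{-\gamma}\kappa^{(1+\gamma)/2})$.

**Take-away message.** The loss from acceleration at $\gamma>1$ is a property of the problem. Every method with $\tilde O(d\sqrt\kappa)$ queries is slower than the optimum by a factor $\tilde\Omega(\kappa^{\min\{\gamma-1,1\}/2})$. For $1<\gamma\le2$, part (a) matches (2) for all $n\in[\sqrt\kappa,\kappa]$. Uniform fidelity loses at least the same factor, whereas the schedules for IGM in [1] gain only logarithms over it.

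## 5 Tsybakov's noise

Consider the centered version of the stochastic model in [1]. Given the past and the current query, the error has mean zero and second moment at most $\delta_t^2$.

**Corollary 3.** For $1\le\gamma<2$, under the assumptions of Thm. 2, the minimax time for centered noise is $\tilde\Theta(d^{1+\gamma/2}\kappa\,\varepsilon^{-\gamma})$.

For comparison, the bound of [1, Prop. 7] at smoothness order two scales as $\varepsilon^{-1-\gamma/2}$.

## 6 Discussion and limitations

**Discussion.** The exponent $\gamma$ has two thresholds. Above $\gamma=1$, an optimal method must give up the accelerated query count and must mix fidelities. Above $\gamma=2$, the cost is dominated by about $d$ queries of fidelity $\varepsilon/\sqrt{d\kappa}$. Algorithm 1 with $n=\kappa$ is near-optimal for all $\gamma\ge1$ at once and does not need to know $\gamma$.

**Limitations.** (i) For $\gamma<1$, we only show that the exponent of $\kappa$ lies between $\gamma$ and $(1+\gamma)/2$. (ii) The lower bound needs $d\ge\kappa^{D(\gamma)}$, and our $D(\gamma)$ diverges as $\gamma\uparrow2$. (iii) For $\gamma\ge2$, the lower bound uses errors that depend on earlier queries, and we do not claim it for static oracles. (iv) Time is summed over queries, so parallel evaluation is not modeled.

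## A Proofs from Sec. 3 and proof of Theorem 1

**Proof of Lemma 1.** Put $e_j=\hat f_j-f(x)$. Summation by parts gives
$$Y-f(x)=\sum_{j<J}e_j\Big(\frac{I_j}{p_j}-\frac{I_{j+1}}{p_{j+1}}\Big)+e_J\frac{I_J}{p_J}.$$
Each term of the sum has mean zero, since the coin for level $j+1$ is tossed after $e_j$ is fixed. The last term has absolute mean at most $\delta_J\le\sigma/\sqrt n$.

Next, $|\hat f_j-\hat f_{j-1}|\le3\delta_j$ and $p_j^{-1/2}\le1+2^jb_j^{-2}$. Hence
$$\|Y-f(x)\|_{L^2}\le\delta_0\Big(1+3\sum_{j=1}^J(2^{-j}+b_j^{-2})\Big)\le(1+\pi^2)\delta_0\le\sigma .$$
Finally, $\sum_jp_j=O(1)$ and $\sum_jp_j\delta_j^{-\gamma}\le\delta_0^{-\gamma}\sum_jb_j^42^{(\gamma-2)j}$. The last sum is $O(1)$ for $\gamma<2$, at most $(J+1)^5$ for $\gamma=2$, and $O(2^{(\gamma-2)J})$ for $\gamma>2$. Since $2^J\le2\sqrt n$, the cost bound follows. ∎

**Proof of Lemma 2.** Write $g=d(\varphi(\zeta)+e)\zeta$, where $\varphi(\zeta)=(f(y+h\zeta)-f(y-h\zeta))/(2h)$. By the divergence theorem, $d\,\mathbb E\varphi(\zeta)\zeta=\nabla F(y)$. By Lemma 1,
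$$|\mathbb E[e\mid\zeta]|\le\frac{\sigma}{h\sqrt n},\qquad\mathbb E[e^2\mid\zeta]\le\frac{\sigma^2}{h^2}.$$
For a unit vector $u$ we have $\mathbb E|\langle u,\zeta\rangle|\le d^{-1/2}$. So the bias has norm at most $\sqrt d\,\sigma/(h\sqrt n)=Lh/\sqrt n$.

The function $\varphi$ is odd, and its gradient on the unit ball has norm at most $\|\nabla F(y)\|+2Lh$. The Poincaré inequality on the sphere, whose constant is $1/(d-1)$, gives
$$\mathbb E\varphi^2\le\tfrac2d\big(\|\nabla F(y)\|+2Lh\big)^2 .$$
For $d=1$ this bound is immediate. Substitute it into $\mathbb E\|g\|^2\le2d^2(\mathbb E\varphi^2+\mathbb Ee^2)$. ∎

**Proof of Theorem 1.** Fix a stage and translate so that $F$ is minimized at $0$. Let
$$\Psi=F(x)-F^*+\tfrac\mu4\|z\|^2 .$$
Condition on the past of one step. Put $G=\nabla F(y)$, $\beta=\mathbb Eg-G$, $V=\mathbb E\|g\|^2$ and $w=(1-\omega)z+\omega y$. Smoothness and expansion of the square give
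$$\mathbb EF(x^+)\le F(y)-\tfrac\alpha2\|G\|^2+\tfrac\alpha2\|\beta\|^2+\tfrac{L\alpha^2}2V,$$
$$\tfrac\mu4\mathbb E\|z^+\|^2=\tfrac\mu4\|w\|^2-\omega\langle G+\beta,w\rangle+\tfrac{\omega^2}\mu V .$$
Since $\omega w=\omega y+(1-\omega)(y-x)$, strong convexity gives
$$-\omega\langle G,w\rangle\le\omega F^*+(1-\omega)F(x)-F(y)-\tfrac{\omega\mu}2\|y\|^2 .$$
Young's inequality gives $-\omega\langle\beta,w\rangle\le\frac{\omega\mu}8\|w\|^2+\frac{2\omega}\mu\|\beta\|^2$. Convexity of the squared norm gives
$$\tfrac\mu4(1+\tfrac\omega2)\|w\|^2\le\tfrac\mu4(1-\tfrac\omega2)\|z\|^2+\tfrac{\omega\mu}2\|y\|^2 .$$
We have $\alpha\le\omega/\mu$, and $L\alpha^2\le\omega^2/\mu$ because $n^2\ge\kappa$. Adding the inequalities,
$$\mathbb E\Psi^+\le(1-\tfrac\omega2)\Psi-\tfrac\alpha2\|G\|^2+\tfrac{2\omega^2}\mu V+\tfrac{3\omega}\mu\|\beta\|^2 .$$
Now apply Lemma 2. The terms in $\|G\|^2$ cancel because $\alpha/2=16d\omega^2/\mu$. What remains is
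$$\mathbb E\Psi^+\le(1-\tfrac\omega2)\Psi+\tfrac\omega2\cdot\tfrac{11\kappa}nLh^2=(1-\tfrac\omega2)\Psi+\tfrac\omega2\cdot\tfrac{11}{24}\epsilon .$$

Suppose the stage starts with $\mathbb Ef(x)-f^*\le2\epsilon$, as the first stage does. Since $n\le\kappa$, we have $Lh^2/2\le\epsilon/48$. So initially $\mathbb E\Psi\le\frac32(2+\frac1{48})\epsilon$. At the end of the stage,
$$\mathbb Ef(x)-f^*\le\mathbb E\Psi+\tfrac\epsilon{48}\le\big(\tfrac32(2+\tfrac1{48})e^{-3}+\tfrac{11}{24}+\tfrac1{48}\big)\epsilon\le\epsilon .$$
Induction over the stages proves accuracy.

Each stage uses $O(dn)$ refined values with $\sigma=n\epsilon/(24\kappa\sqrt d)$. Lemma 1 and a geometric sum over $\epsilon$ give (2) and the query count. ∎

## B Proof of Theorem 2

Throughout, $d$ is large in terms of $\gamma$. The notation $o(1)$ refers to $d\to\infty$, uniformly over methods and admissible $\kappa$. Put
$$\ell=\ln d,\qquad m=\lfloor d/2\rfloor,\qquad k=\lceil d/\ell^2\rceil,\qquad\lambda=\kappa/\kappa_0\ge1,\qquad\Lambda=20\lambda .$$

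### B.1 The hard functions

Fix a smooth convex $\psi$ with $\psi(t)=0$ for $t\le1$ and $\psi(t)=t-\frac32$ for $t\ge2$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Let $a\in(0,1)$ be a small absolute constant with $4a\|\chi'\|_\infty\le1$.

Take three independent random objects:

- a matrix $W\in\mathbb R^{m\times d}$ with independent $N(0,1/m)$ entries;
- a vector $v\sim N(0,I_d/d)$;
- a field $Z$ on $\mathbb R^m$, which is either zero or the field of Lemma 5 below.

Define
$$q(x)=\|x\|^2+\lambda\|Wx\|^2,\qquad s(x)=\langle v,x\rangle+Z(\sqrt\lambda\,Wx),$$
$$H(x,q,s)=q+\Lambda\psi(\|x\|^2-q/\Lambda)+a\chi(q)s,\qquad f(x)=H(x,q(x),s(x)).$$
Also let $f_0(x)=\Lambda(\|x\|^2-\frac32)$.

Let $\mathcal G$ be the event that all of the following hold:

- $\|W\|\le3$ and $\|v\|\le2$;
- the projection of $v$ on $\ker W$ has norm at least $\frac12$;
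- $|Z|$, $\|\nabla Z\|$ and $\|\nabla^2Z\|$ are at most $a/128$ on the unit ball.

Standard Gaussian concentration and Lemma 5(i) give $\mathbb P(\mathcal G)=1-o(1)$.

**Lemma 3.** For suitable absolute constants $a$ and $\kappa_0\ge1$, the following hold on $\mathcal G$.

(i) $f\in\mathcal F(1,\kappa,1)$.

(ii) $f(x)=f_0(x)$ for $\|x\|\ge2$, and $|f-f_0|\le2\Lambda$ everywhere.

(iii) If $f(x)-f^*\le a^2/32$, then
$$\|x\|\le1\quad\text{and}\quad\langle v,x\rangle\le-a/64.\tag{3}$$

*Proof.* Let $B=I+\lambda W^\top W$, so that $I\preceq B\preceq\frac\Lambda2I$. In the variable $w=B^{1/2}x$ we have $q=\|w\|^2$. Both $x$ and $\sqrt\lambda Wx$ are linear contractions of $w$. So the Hessian of $\chi(q)s$ in $w$ is bounded by an absolute constant. For small $a$, the Hessian of $q+a\chi(q)s$ in $x$ therefore lies between $B$ and $3B$.

The quadratic form $P(x)=\|x\|^2-q(x)/\Lambda$ lies between $\|x\|^2/2$ and $\|x\|^2$. Hence $\Lambda\psi(P)$ is convex. Its Hessian is $O(\Lambda)$, because $\psi''(P)$ vanishes for $\|x\|\ge2$. This gives the curvature bounds in (i). The bound on the minimizer will follow from (iii).

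For (ii), write $f-f_0=\Lambda(\psi(P)-P+\frac32)+a\chi(q)s$. Both terms vanish for $\|x\|\ge2$. The first always lies in $[0,\frac32\Lambda]$, and the second in $[-3a,3a]$.

For (iii), let $e$ be the unit vector along the projection of $v$ on $\ker W$. Then
$$f^*\le f(-ae/4)\le a^2\big(\tfrac1{16}-\tfrac18+\tfrac1{128}\big)=-\tfrac{7}{128}a^2 .$$
So $f(x)\le-3a^2/128$. The first two terms of $H$ are nonnegative, which forces $q(x)\le1$ and $s(x)\le-3a/128$. This implies (3). ∎

**Reduction.** Put $c_0=a^2/128$ and $\varrho^2=\varepsilon/(c_0\mu)\le R^2$. The map $f\mapsto(\varepsilon/c_0)f(\cdot/\varrho)$ sends $\mathcal F(1,\kappa,1)$ into $\mathcal F(\mu,L,R)$ and multiplies fidelities by $\varepsilon/c_0$. We may therefore assume $\mu=R=1$ and $\varepsilon=c_0$.

Say that a run *succeeds* if it returns a point satisfying (3). Take an accurate method with $T_\gamma\le T/4$, and stop it just before its cost would exceed $T$. By Markov's inequality, applied to the error and to the cost, it still succeeds with probability at least $\frac12$ on every admissible function and oracle.

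We will construct oracles that are admissible on $\mathcal G$, and against which every deterministic method with budget $T$ succeeds with probability $o(1)$. Conditioning on the random seed of the method then proves $T_\gamma>T/4$.

Call a query *active* if $\|x\|<2$ and $\delta<2\Lambda$. Our oracles answer all other queries by $f_0(x)$, which Lemma 3(ii) permits. A run has at most $(2\Lambda)^\gamma T$ active queries, and all its fidelities are at least $T^{-1/\gamma}$. Below, $T\le d^{O(1)}$ always holds.

### B.2 The tube is hard to enter

Call a sequence $u_1,\dots,u_j$ *thin* if, for every $i\le j$,
$$\|Wu_i\|<\tfrac14\operatorname{dist}\big(u_i,\operatorname{span}(u_1,\dots,u_{i-1})\big).$$

**Lemma 4.** Consider at most $e^{mk/4}$ subsets of $\mathbb R^d$, each of size $d^{O(1)}$, chosen independently of $W$. With probability $1-o(1)$, none contains a thin sequence of length $k$.

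*Proof.* Fix a sequence, and let $r_i>0$ be the $i$-th distance. Condition on the restriction of $W$ to the span of the earlier vectors. Then $Wu_i$ is a translate of a $N(0,r_i^2I/m)$ vector. A ball has the largest Gaussian measure when it is centered. So the $i$-th condition has conditional probability at most
$$\mathbb P(\chi_m^2\le m/16)\le(e^{15/16}/16)^{m/2}\le e^{-m/2}.$$
The union bound is $e^{mk/4}d^{O(k)}e^{-mk/2}=o(1)$. ∎

### B.3 A multiscale Gaussian field

**Lemma 5.** There is a smooth centered Gaussian field $Z$ on $\mathbb R^m$ with the following properties.

(i) On the unit ball, the suprema of $|Z|$, $\|\nabla Z\|$ and $\|\nabla^2Z\|$ have expectation $O(1/\ell)$.

(ii) Let $N\le d^2$. For $t\le N$, let $z_t\in\mathbb R^m$, $y_t\in\mathbb R^d$ and $\sigma_t\ge d^{-2}$ satisfy
$$\|y_t\|\le1,\qquad\|y_s-y_t\|\le\|z_s-z_t\|\quad\text{for all }s,t.$$
Let $Y$ have rows $y_t^\top$. Let $K$ be the covariance matrix of $(Z(z_t))_t$, and let $D=\operatorname{diag}(\sigma_t^2)$. Then
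$$\operatorname{tr}\big(Y^\top(K+D)^{-1}Y\big)\le O(\ell^{12})\sum_t\min\Big\{\frac{\sqrt d}{\sigma_t},\frac1{\sigma_t^2}\Big\}.$$

The construction smooths the random slab partitions of [16]. Random partitions of unity were used for Lipschitz extension in [17].

*Proof.* **Step 1: construction.** Let $p=\lceil10\ell\rceil$, $J=\lceil\log_2d\rceil$ and $r_j=2^{-j}$. Rescale a fixed smooth probability density from $[0,1]$ to $[0,1/p]$, and let $\phi$ be its convolution with $\mathbf 1_{[0,1]}$. Then $\phi\ge0$ is supported in $[0,1+1/p]$, and
$$\sum_{c\in\mathbb Z}\phi(t-c)=1,\qquad|\phi^{(i)}|\le C_ip^i .$$

On an auxiliary probability space $\Omega$, take independent standard Gaussian matrices $G_j\in\mathbb R^{p\times m}$ and uniform vectors $U_j\in[0,1]^p$. For $1\le j\le J$ and $c\in\mathbb Z^p$, put
$$\phi_{j,c}(z)=\prod_{i=1}^p\phi\big((G_jz)_i/r_j+U_{j,i}-c_i\big).$$
For each $j$ these functions form a partition of unity. Level $0$ consists of the single function $\phi_{0,0}=1$, and we set $G_0=0$. Define the Hilbert-space-valued maps
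$$\Phi_j(z)=\big(\phi_{j,c}(z)\phi_{j-1,c'}(z)\big)_{c,c'}\in L^2(\Omega;\ell_2),\qquad\Phi(z)=\frac{1}{\ell^{6}\sqrt d}\big(r_j^2\Phi_j(z)\big)_{j=1}^J .$$
Let $Z$ be the centered Gaussian field with covariance $\langle\Phi(z),\Phi(z')\rangle$.

**Step 2: proof of (i).** At each point of $\Omega$, $\Phi_j(z)$ is a tensor product of at most $2p$ probability vectors, each with at most two nonzero entries. For unit vectors $u_1,\dots,u_i$, Leibniz's rule gives
$$\|\nabla^i\Phi_j(z)[u_1,\dots,u_i]\|_{\ell_1}\le C_i'(p/r_j)^i\prod_{l=1}^i\big(\|G_ju_l\|_1+\|G_{j-1}u_l\|_1\big).$$
So this derivative has norm at most $C_i''(p^2/r_j)^i$ in $L^2(\Omega;\ell_2)$. In particular $\Phi$ is smooth, and $Z$ has a smooth version.

For $i\le2$, the Gaussian variable $\nabla^iZ(z)[u_1,\dots,u_i]$ therefore has standard deviation at most
$$\varsigma=O\big(\ell^{-6}\sqrt J\,p^4/\sqrt d\big)=O\big(\ell^{-3/2}/\sqrt d\big).$$
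By the bounds of order up to three, it is $d^{O(1)}$-Lipschitz in $L^2$ as a function of $(z,u_1,\dots,u_i)$. This index ranges over a product of at most three unit balls. The covering numbers at scale $t$ are thus at most $(d^{O(1)}/t)^{3m}$. Dudley's entropy bound gives an expected supremum of $O(\varsigma\sqrt{d\ell})=O(1/\ell)$.

**Step 3: a variational bound.** Suppose that $y_t=\Gamma\Phi(z_t)+e_t$ for a bounded linear map $\Gamma$ into $\mathbb R^d$. Then
$$\operatorname{tr}\big(Y^\top(K+D)^{-1}Y\big)\le\|\Gamma\|_{\rm HS}^2+\sum_t\|e_t\|^2/\sigma_t^2 .\tag{4}$$
Indeed, the operator $\mathcal S(g,w)=(\langle g,\Phi(z_t)\rangle+\sigma_tw_t)_t$ satisfies $\mathcal S\mathcal S^*=K+D$. Also, $\mathcal S^*(\mathcal S\mathcal S^*)^{-1}\mathcal S$ is an orthogonal projection. Writing each column of $Y$ as an image under $\mathcal S$ and summing gives (4).

**Step 4: choice of $\Gamma$.** Say that $z_t$ *meets* the cell $(j,c)$ if $\phi_{j,c}(z_t)>0$. Let $\mathcal E\subset\Omega$ be the event that, for every $j\ge1$, any two of the $z_t$ meeting a common cell of level $j$ are within distance $6r_j$.

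For a more distant pair, each of the $p$ coordinates permits a common cell with probability at most $\mathbb P(|N(0,1)|\le\frac13)\le1/e$. Hence $\mathbb P_\Omega(\mathcal E^c)\le JN^2e^{-p}\le r_J$.

For each cell that is met, let $y_{j,c}=y_t$ for the least $t$ meeting it. At level $0$, set instead $y_{0,0}=0$. On $\mathcal E$, we have $\|y_{j,c}-y_t\|\le6r_j$ whenever $z_t$ meets $(j,c)$.

Let $j(t)$ be the least $j\ge0$ with $r_j^2\le\sqrt d\,\sigma_t$. Since $\sigma_t\ge d^{-2}$, we have $j(t)\le J$. Put
$$A_{j,c,c'}=\mathbf 1_{\mathcal E}\,(y_{j,c}-y_{j-1,c'})$$
if some $z_t$ with $j(t)\ge j$ meets both $(j,c)$ and $(j-1,c')$. Otherwise put $A_{j,c,c'}=0$. In all cases $\|A_{j,c,c'}\|\le18r_j$.

Let $\Gamma$ act on the $j$-th component by pairing with $\ell^6\sqrt d\,r_j^{-2}(A_{j,c,c'})_{c,c'}$. Then
$$\Gamma\Phi(z)=\mathbb E_\Omega\sum_{j,c,c'}A_{j,c,c'}\,\phi_{j,c}(z)\phi_{j-1,c'}(z).$$

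**Step 5: the two terms of (4).** Because the shifts are uniform, a point meets on average at most $(1+1/p)^{2p}\le e^2$ pairs of cells at levels $j$ and $j-1$. Hence
$$\|\Gamma\|_{\rm HS}^2\le O(\ell^{12}d)\sum_t\sum_{j=1}^{j(t)}r_j^{-2}\le O(\ell^{12})\sum_{t:\,j(t)\ge1}\frac{\sqrt d}{\sigma_t}.$$
The last step uses $r_{j(t)}^2>\sqrt d\,\sigma_t/4$. For these $t$ we have $\sqrt d\,\sigma_t<1$, so $\sqrt d/\sigma_t$ is the minimum appearing in (ii).

On $\mathcal E$, the levels $j\le j(t)$ telescope at $z_t$ to $\sum_c\phi_{j(t),c}(z_t)y_{j(t),c}$. This vector is within $6r_{j(t)}$ of $y_t$. The remaining levels contribute at most $18\sum_{j>j(t)}r_j\le18r_{j(t)}$. The event $\mathcal E^c$ contributes at most $r_J$ to the error. Thus
$$\|e_t\|^2\le625\,r_{j(t)}^2\le625\min\{1,\sqrt d\,\sigma_t\}.$$
Substituting both estimates in (4) proves (ii). ∎

### B.4 The case $0<\gamma<2$

Take $Z$ from Lemma 5, and let
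$$T=d^{1+\gamma/2}\lambda^{\min\{1,\gamma\}}\ell^{-15}.$$
The assumption on $d$ gives $\lambda^{1+\gamma}\le d^{1-\gamma/2}$. So a run has $O(d^2\ell^{-15})$ active queries.

**Step 1: the oracle.** For an active query, let $\sigma_t=\delta_t/\ell$ and $\tilde s_t=s(x_t)+\sigma_tg_t$, where $g_t$ is a fresh standard Gaussian. Return the point nearest to $H(x_t,q(x_t),\tilde s_t)$ in the finite grid
$$f_0(x_t)+\big(\delta_t\mathbb Z\cap[-4\Lambda,4\Lambda]\big).$$
If each $g_t$ is clipped to $[-\ell/2,\ell/2]$, this oracle is admissible on $\mathcal G$, by Lemma 3(ii). Clipping changes a run with probability at most $2d^2e^{-\ell^2/8}=o(1)$. So we may analyze the unclipped rule.

To obtain static oracles, first note that a method facing one gains nothing by repeating a pair $(x,\delta)$. We may assume it never does. Divide the $(x,\delta)$-space into cubes, and attach one independent clipped Gaussian to each cube. Every realization on $\mathcal G$ is then an admissible static oracle. Its run can be coupled to agree with the run above until two active queries fall in the same cube. For a fixed randomized method, the probability of this tends to zero with the side of the cubes.

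**Step 2: the queries lie near a small subspace.** Each active answer takes one of $d^{O(1)}$ values. A deterministic method therefore has at most $\exp(O(d^2\ell^{-14}))\le e^{mk/4}$ possible lists of active queries. Adjoin $0$ to each list, and apply Lemma 4 to the sets of pairwise differences.

With probability $1-o(1)$, the actual difference set has no thin sequence of length $k$. In that event, let $V$ be the span of a thin sequence in it that cannot be extended. Let $\Pi$ be the projection on $V^\perp$. Then $\dim V<k$, and all active queries satisfy
$$\|\Pi x_t\|\le4\|Wx_t\|,\qquad\|\Pi(x_s-x_t)\|\le4\|W(x_s-x_t)\|.\tag{5}$$

**Step 3: the posterior of $v$.** Call an active query a *tube query* if $q(x_t)\le1$. The answers to other queries do not involve $\tilde s_t$. So $W$ and the values $\tilde s_t$ at the tube queries determine the run. Condition on these data.

Let $X$ have the tube queries as rows, and put $z_t=\sqrt\lambda Wx_t$. Form $K$ and $D$ as in Lemma 5. Each query is a function of $W$ and the earlier observations. So the likelihood of $v$ is the $N(Xv,K+D)$ density, just as for a fixed design. The posterior of $v$ is therefore Gaussian, with some mean $\bar v$ and with covariance
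$$\Sigma=(dI+\mathcal I)^{-1},\qquad\mathcal I=X^\top(K+D)^{-1}X .$$

**Step 4: the information is small.** Assume the event of Step 2. Put $\eta_t=\sqrt d\,\delta_t$. The budget gives
$$\sum_t\eta_t^{-\gamma}\le d\,\lambda^{\min\{1,\gamma\}}\ell^{-15}.\tag{6}$$
In particular, at most $k$ queries have $\eta_t<1/\lambda$. Let $\mathcal I'$ be defined as $\mathcal I$ with these queries deleted. By the block inversion formula, $\mathcal I-\mathcal I'$ has rank at most $k$.

The remaining queries have $\sigma_t\ge1/(\ell\lambda\sqrt d)\ge d^{-2}$. By (5), Lemma 5(ii) applies to them with $y_t=\frac{\sqrt\lambda}4\Pi x_t$. It gives
$$\operatorname{tr}(\Pi\mathcal I'\Pi)\le O(\ell^{14})\,d\sum_{t:\,\eta_t\ge1/\lambda}\frac1\lambda\min\{\eta_t^{-1},\eta_t^{-2}\}.$$
Each summand is at most $\lambda^{-\min\{1,\gamma\}}\eta_t^{-\gamma}$. For $1\le\gamma<2$ this is immediate, and for $\gamma<1$ it follows from $\lambda\eta_t\ge1$. By (6), the trace is $O(d^2/\ell)$.

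The subspace $V^\perp\cap\ker(\mathcal I-\mathcal I')$ has codimension at most $2k$, and the compression of $\mathcal I$ to it has trace $O(d^2/\ell)$. By interlacing, the $d-2k$ smallest eigenvalues of $\mathcal I$ sum to $O(d^2/\ell)$. Writing $\iota_1,\dots,\iota_d$ for all its eigenvalues, we obtain
$$1-\operatorname{tr}\Sigma=\frac1d\sum_i\frac{\iota_i}{d+\iota_i}\le\frac{2k}d+O(1/\ell)=o(1).$$

**Step 5: conclusion.** We always have $0\le1-\operatorname{tr}\Sigma\le1$. Since $\mathbb E\|v\|^2=1$, it follows that $\mathbb E\|\bar v\|^2=1-\mathbb E\operatorname{tr}\Sigma=o(1)$. Therefore
$$\mathbb E\big[\langle v,\hat x\rangle^2\,\mathbf 1_{\|\hat x\|\le1}\big]\le\mathbb E\|\bar v\|^2+1/d=o(1).$$
So (3) has probability $o(1)$. This proves Thm. 2 for $\gamma<2$. ∎

### B.5 The case $\gamma\ge2$

Now take $Z=0$, and put $\tau=\ell/\sqrt d$. We adapt the lazy update technique from private query release [18, 19].

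**The responder.** Let $\theta$ be a random element of a Euclidean space, and let $\mathcal K\ni0$ be a closed convex set. We need two cases:

- $\theta=v$, with $\mathcal K$ the ball of radius $2$;
- $\theta=W^\top W-I$ among symmetric matrices with the Frobenius norm, with $\mathcal K$ the set of matrices of operator norm at most $8$.

On $\mathcal G$, we have $\theta\in\mathcal K$ in both cases. Until the end of Lemma 6, $\|\cdot\|$ is the norm of this Euclidean space.

A *request* is a pair $(A,\eta)$ with $\|A\|\le1$ and $\eta>0$. It is *fine* if $\eta<\tau$. The responder stores a point $M\in\mathcal K$, initially $0$, and acts as follows.

- If the request is not fine and $|\langle A,\theta-M\rangle|\le\tau$, it replies $\langle A,M\rangle$.
- Otherwise it replies $\langle A,\theta\rangle$, rounded to $\eta\mathbb Z$.
- A non-fine request of the second kind is a *miss*. After a miss, $M$ is replaced by the projection on $\mathcal K$ of $M+\tau\operatorname{sign}(\langle A,\theta-M\rangle)A$.

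Every reply is within $\eta$ of $\langle A,\theta\rangle$.

**Lemma 6.** Suppose a deterministic client makes at most $d^{O(1)}$ adaptive requests, all with $\eta\ge d^{-O(1)}$, and at most $n$ of them fine, where $n\ge1$. Then there is a set of $e^{O(n\ell)}$ dialogues, depending only on the client, that contains the actual dialogue with probability $1-o(1)$.

*Proof.* We first show that, for an absolute $c>0$, each fixed $M\in\mathcal K$ and each $t>0$,
$$\mathbb P\big(2\langle\theta,M\rangle-\|M\|^2\ge t\big)\le e^{-cdt}.\tag{7}$$
For $\theta=v$, this follows from $\mathbb E\exp(\frac d2(2\langle v,M\rangle-\|M\|^2))=1$.

In the matrix case, let $\nu_j$ be the eigenvalues of $M$. Then $\langle\theta,M\rangle$ is distributed as $\frac1m\sum_{i\le m}\sum_j\nu_j(g_{ij}^2-1)$, with independent standard Gaussians $g_{ij}$. Since $\mathbb Ee^{u(g^2-1)}\le e^{2u^2}$ for $|u|\le\frac14$, and $|\nu_j|\le8$, we get
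$$\mathbb E\exp\big(\tfrac m{32}\langle\theta,M\rangle\big)\le\exp\big(\tfrac m{512}\|M\|^2\big)\le\exp\big(\tfrac m{64}\|M\|^2\big).$$
Markov's inequality gives (7).

Now assume $\theta\in\mathcal K$. For each fine request and each miss, record its position, the rounded reply, and the sign of the update if there is one. A record has $d^{O(1)}$ possible values. Up to and including the $n$-th miss, at most $2n$ records determine the dialogue and $M$. So there are $e^{O(n\ell)}$ possibilities.

Each miss decreases $\|\theta-M\|^2$ by at least $2\tau^2-\tau^2=\tau^2$. After $n$ misses we would therefore have $2\langle\theta,M\rangle-\|M\|^2\ge n\tau^2$. By (7) and a union bound, this has probability at most $e^{O(n\ell)-cn\ell^2}=o(1)$. Otherwise the records describe the entire dialogue. ∎

**Proposition 1.** Let $\lambda\le d^{1/3}$ and $T\le d^{O(1)}$. There is an oracle, admissible on $\mathcal G$, with the following property. Suppose a deterministic method with budget $T$ makes, on every run,

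- at most $d^2\ell^{-4}$ queries with $\delta<16\lambda\tau$, and
- at most $k$ queries with $\delta<56\tau/\sqrt\lambda$.

Then it succeeds with probability $o(1)$.

*Proof.* **Step 1: the oracle.** The oracle runs both responders. It also stores a subspace $V$, initially $\{0\}$, with an orthonormal basis. Put $r=7/\sqrt\lambda$. An active query $(x,\delta)$ is handled as follows.

1. Send the request $(xx^\top/4,\ \min\{\delta/4,1\}/(4\lambda))$ to the matrix responder. Since
$$q(x)=(1+\lambda)\|x\|^2+4\lambda\langle xx^\top/4,\ W^\top W-I\rangle,$$
the reply gives $\hat q$ with $|\hat q-q(x)|\le\min\{\delta/4,1\}$.
2. If $\hat q>2$, return $H(x,\hat q,0)$.
3. Otherwise, if $\operatorname{dist}(x,V)>r$, add $x$ to $V$. Send $(e,\ T^{-1/\gamma}/(16d))$ to the vector responder, where $e$ is the new basis vector.
4. Write $x=x'+x''$ with $x'\in V$ and $x''\perp V$, so that $\|x''\|\le r$. Send $(x''/r,\ \delta/(8r))$ to the vector responder. Together with the stored replies for the basis, this gives $\hat s$ with $|\hat s-\langle v,x\rangle|\le\delta/4$. Return $H(x,\hat q,\hat s)$.

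If $\dim V$ reaches $k$, the oracle *aborts*. Both dialogues then end, and it returns exact values from then on.

This oracle is admissible on $\mathcal G$. The sum of the first two terms of $H$ is $1$-Lipschitz in $q$, so it contributes an error of at most $\delta/4$. If $\hat q>2$, then $\chi(\hat q)=\chi(q(x))=0$. Otherwise, since $|s(x)|\le4$, the third term contributes at most $a\delta/4+4a\|\chi'\|_\infty\delta/4\le\delta/2$.

**Step 2: aborts are rare.** Condition on $v$. The method and the rest of the oracle then form a deterministic client of the matrix responder. Since $1/(4\lambda)\ge\tau$, a request is fine only if $\delta<16\lambda\tau$.

By Lemma 6, with probability $1-o(1)$, the list of active queries up to any abort belongs to a family of size $\exp(O(d^2\ell^{-3}))\le e^{mk/4}$. This family does not depend on $W$.

Every point added to $V$ has $q(x)\le3$, so $\|Wx\|\le\sqrt{3/\lambda}<r/4$. The added points therefore form a thin sequence. By Lemma 4, an abort has probability $o(1)$.

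**Step 3: success is rare.** Condition instead on $W$. The method and the rest of the oracle now form a deterministic client of the vector responder. At most $k$ requests come from item 3. A request from item 4 is fine only if $\delta<8r\tau=56\tau/\sqrt\lambda$. So at most $2k$ requests are fine.

By Lemma 6, outside an event of probability $o(1)$, a run without abort returns one of $e^{O(k\ell)}=e^{O(d/\ell)}$ points. These points do not depend on $v$. A fixed point satisfies (3) with probability at most $e^{-a^2d/8192}$. A union bound completes the proof. ∎

To finish the proof of Thm. 2, let $\gamma\ge2$ and
$$T=d^{1+\gamma/2}\lambda^{\gamma/2}\ell^{-\gamma-5}.$$
The assumption on $d$ gives $\lambda^{3\gamma/2}\le d$, hence $\lambda\le d^{1/3}$. For any $u>0$, at most $Tu^\gamma$ queries have $\delta<u$. So the two counts in Prop. 1 are at most
$$16^\gamma d\lambda^{3\gamma/2}\ell^{-5}\le d^2\ell^{-4}\qquad\text{and}\qquad56^\gamma d\,\ell^{-5}\le k .$$
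Prop. 1 applies and gives $T^*_\gamma\ge T/4$ in the normalization of Appx. B.1. ∎

## C Proofs of the corollaries

**Proof of Corollary 1.** For $\mu>0$, combine Thms. 1 and 2.

For $\mu=0$, apply Thm. 1 with accuracy $\varepsilon/2$ to $f+\frac\varepsilon{2R^2}\|\cdot\|^2$. This function has condition number at most $1+LR^2/\varepsilon$ and a minimizer of norm at most $R$. The regularization adds at most $\varepsilon/2$ to the error. For the lower bound, apply Thm. 2 to the subclass with $\mu=\varepsilon/(c_0R^2)$. ∎

**Proof of Corollary 2.** Since $D(1)=4$, Thm. 2 shows that the method has $T_1=\tilde\Omega(d^{3/2}\kappa/\varepsilon)$.

(a) Hölder's inequality gives $T_1\le T_\gamma^{1/\gamma}(dn)^{1-1/\gamma}$. Rearranging proves the claim.

(b) Normalize as in Appx. B.1, and let $\delta$ be the common fidelity. If $\delta<56\tau/\sqrt\lambda$, then
$$T_\gamma=\delta^{1-\gamma}T_1=\tilde\Omega\big((d\kappa)^{(\gamma-1)/2}d^{3/2}\kappa\big),$$
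which is the claim.

Otherwise, apply Prop. 1 with $T=d^{1+\gamma/2}\lambda^{(1+\gamma)/2}\ell^{-\gamma-5}$. The first count is at most $16^\gamma d\lambda^{(1+3\gamma)/2}\ell^{-5}\le d^2\ell^{-4}$, and the second is zero. Hence $T_\gamma>T/4$. ∎

**Proof of Corollary 3.** For the upper bound, replace each refined value in Algorithm 1 by one query of fidelity $\sigma$. This value has both moment properties of Lemma 1, so the proof of Thm. 1 applies with $n=\kappa$.

For the lower bound, use Def. 2 with $J=\infty$ and $b_j=j+1$. The procedure stops almost surely. By the proof of Lemma 1, the series for $Y$ converges in $L^2$, and its $j$-th partial sum has bias at most $\delta_j$. So $Y$ is unbiased, with variance at most $\sigma^2$. Its expected cost is $O(\sigma^{-\gamma})$ because $\gamma<2$.

Any adversarial oracle can thus simulate a centered one at a constant factor in expected cost. Thm. 2 then gives the lower bound. ∎
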